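\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\Sk}{\mathsf{SS}}
\newcommand{\SRec}{\mathsf{SRec}}
\newcommand{\MAC}{\mathsf{MAC}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\thinf}{\widetilde{\mathbf{H}}_\infty}
\newcommand{\mypar}[1]{\par\vspace{.2cm}\noindent\textsc{#1}}

\title{Robust Fuzzy Extractors with Nearly Optimal Key Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust fuzzy extractor derives a key from an $n$-bit secret of min-entropy
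$m$. The key can be recovered from any reading with at most $t$ bit errors,
using one public string whose modification by an unbounded adversary is
detected. For every fixed entropy rate $1/2<m/n<1$, we determine the best key
length achievable without set-up, up to an additive $O(t+\lambda)$, where
$\lambda\ge\log n$ is the security parameter. The length is $2m-n-k^*$, where
$k^*$ is the redundancy of an optimal binary code correcting $t$ errors. If
recovery may fail with small probability, $k^*$ is replaced by $\log B_t$,
where $B_t$ is the volume of a Hamming ball of radius $t$.

Our construction turns any secure sketch of length $k$ into a post-application
robust fuzzy extractor with $2m-n-k-O(t+\lambda)$ bits of key, and runs in
polynomial time if the sketch does. The previous record, due to Kanukurthi and
Reyzin, was about $(2m-n-k)/2-\log B_t$. Our upper bounds hold for all
constructions, including inefficient ones that are only pre-application robust.
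\end{abstract}

\section{Introduction}

Suppose a device protects its storage with a key derived from a physical
measurement $w$, such as the power-up state of a memory chip. The measurement
is unpredictable but not uniform, and repeating it gives a string $w'$ that
differs from $w$ in some positions. A \emph{fuzzy extractor}~\cite{DORS08}
deals with both defects. The procedure $\Gen(w)$ outputs a nearly uniform key
$R$ and a public helper string $P$, and $\Rep(w',P)$ recovers $R$.

If $P$ is kept where an adversary can rewrite it, then $\Rep$ should also
reject altered helper strings. This property is
\emph{robustness}~\cite{BDKOS05,DKRS06}. It is called \emph{pre-application}
if the adversary sees only $P$, and \emph{post-application} if she also sees
$R$, as she may in effect do once the key is in use. A robust fuzzy extractor
is equally a one-message authenticated key agreement between Alice, who holds
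$w$, and Bob, who holds $w'$.

Since the entropy of such secrets is limited, the basic question is how long
$R$ can be. We study it for binary Hamming errors, with no set-up and no bound
on the adversary's computation. Throughout, $w$ has length $n$ and min-entropy
$m$, at most $t$ of its bits change, and $B_r=\sum_{i\le r}\binom ni$.

\mypar{Prior Work.}
Robustness is impossible when $m<n/2$~\cite{DS02,DW09}. Above this threshold,
Dodis, Katz, Reyzin and Smith~\cite{DKRS06} start from a linear secure sketch
of length $k$. Ignoring security parameters, they extract $2m-n-k-2\log B_t$
bits with pre-application robustness, and a third as many with
post-application robustness. Kanukurthi and Reyzin~\cite{KR08} raise the third
to a half (see also~\cite{DKKRS12}).\footnote{Theorem 3 of~\cite{KR08} states
the length $m-n/2-k-\log B_t$. Its proof supports $k/2$ in place of $k$, and we
compare with this better figure.} They also show that the analysis
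in~\cite{DKRS06} is essentially tight for that particular construction, which
leaves open what other constructions can do.

Longer keys are known with a shared random string independent of
$w$~\cite{CDFPW08}, and lower entropy rates can be handled for structured
sources~\cite{PJS24}. For general sources without set-up, we know of no
improvement on~\cite{KR08}. Coding bounds for fuzzy extractors that need not be
robust appear in~\cite[Appendix C]{DORS08}.

\mypar{Our Results.}
Fix $\mu\in(1/2,1)$ and let $m=\lfloor\mu n\rfloor$. Hidden constants may
depend on $\mu$. Let $\lambda=\log(n/\varepsilon\delta)$, where
$\varepsilon\le1/20$ bounds the distance of the key from uniform and
$\delta\le1/20$ bounds the probability of forgery.

From any sketch of length $k$, linear or not, we build a post-application
robust fuzzy extractor with key length
\[
 2m-n-k-O(t+\lambda)
\]
(Theorem~\ref{thm:efficient}). The transformation runs in polynomial time and
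preserves perfect correctness. The usual fuzzy extractor built from the same
sketch, which is not robust, gives about $m-k$ bits. So robustness costs
$n-m$ bits and a constant number of bits per error. The earlier constructions
pay order $\log(n/t)$ additional bits per error, even for pre-application
robustness. The main new step is that Alice adds a large amount of private
noise to her secret before tagging it.

We then prove matching bounds for all constructions
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}). Let $k^*$ be the
redundancy of an optimal code correcting $t$ errors. With perfect correctness,
the best key length is $2m-n-k^*\pm O(t+\lambda)$ whenever this is positive.
With a correctness error between $2^{-\lambda}$ and $1/20$, the same holds with
$\log B_t$ in place of $k^*$, and a further loss of order $t$ is unavoidable.
Both $k^*$ and $\log B_t$ are of order $t\log(n/t)$, so these results
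determine the leading term in the cost of errors when $\lambda\le t=o(n)$.
The answers are the same for the two kinds of robustness.

For a constant error rate and vanishing correctness error, we also obtain
explicit bounds, using an inefficient version of the construction
(Theorem~\ref{thm:rate}). For instance, at $m=0.9n$ and $t=0.02n$ the optimal
key rate lies between $0.624$ and $0.635$. The rate of~\cite{KR08} there is
below $0.19$.

\section{Preliminaries}

\mypar{Notation.}
Logarithms are binary and $n\ge2$. We add strings modulo $2$ and identify them
with field elements when convenient. The weight of $x$ is $\wt(x)$, and
$[x]_i^j$ denotes bits $i$ through $j$. The set of strings within distance $r$
of a set $A$ is $N_r(A)$. We write $h$ for binary entropy, $h^{-1}$ for its
inverse with values in $[0,1/2]$, and $x*y=x(1-y)+y(1-x)$. Comparing
consecutive binomial coefficients gives, for $0\le r\le n$ and $d\ge0$,
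\begin{equation}\label{eq:balls}
 B_{r+d}\le B_r\Big(\frac{n+1}{r+1}\Big)^d,\qquad
 B_{r-d}\le B_r\Big(\frac{r}{n-r+1}\Big)^d .
\end{equation}
Define $k^*=k^*(n,t)$ so that the largest subset of $\zo^n$ with pairwise
distances greater than $2t$ has $2^{n-k^*}$ elements. The Hamming and
Gilbert--Varshamov bounds give $\log B_t\le k^*\le\log B_{2t}$.

\mypar{Entropy and Hashing.}
The average min-entropy of $X$ given $Y$ is
$\thinf(X\mid Y)=-\log\E_y\max_x\Pr[X=x\mid Y=y]$. Conditioning on $d$ more
bits lowers it by at most $d$~\cite{DORS08}.

\begin{lemma}[Leftover Hash Lemma~\cite{HILL99,DORS08}]\label{lem:lhl}
Let $f$ be a random function with $l$ output bits, independent of $(X,Y)$, such
that $\Pr[f(x)=f(x')]\le(1+\xi)2^{-l}$ for all $x\ne x'$. Then $(f(X),f,Y)$ is
within statistical distance $\frac12\sqrt{2^{l-\thinf(X\mid Y)}+\xi}$ of
$(U_l,f,Y)$, where $U_l$ is an independent uniform string.
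\end{lemma}

When $\xi=0$, the function $f$ is called \emph{universal}.

\mypar{Authentication Under Key Offsets.}
We use the polynomial authentication code of~\cite{DKRS06,CDFPW08}. Its key is
$K=(\alpha,\beta)\in\F_{2^\kappa}^2$. A message is padded to
$M\in\F_{2^\kappa}^J$ with $J$ odd, and
$\MAC_K(M)=\alpha^{J+2}+\sum_{l=1}^JM_l\alpha^l+\beta$.

\begin{lemma}\label{lem:mac}
For uniform $K$, all $M\ne M'$, and all $\Delta,\theta,\theta'$,
\[
 \Pr[\MAC_{K+\Delta}(M')=\theta'\mid\MAC_K(M)=\theta]\le(J+1)2^{-\kappa}.
\]
\end{lemma}
\begin{proof}
Given $\theta$, the element $\alpha$ is uniform. The sum of the two tags is a
polynomial in $\alpha$ alone, of degree at most $J+1$. If $\Delta$ changes
$\alpha$, the coefficient of $\alpha^{J+1}$ is nonzero because $J+2$ is odd.
Otherwise the polynomial is nonconstant because $M\ne M'$.
\end{proof}

\mypar{Secure Sketches and Robust Fuzzy Extractors.}
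The definitions follow~\cite{DORS08,DKRS06}. We treat efficiency as a separate
requirement and include a correctness error $\gamma$. The definitions
in~\cite{KR08} have $\gamma=0$.

\begin{definition}
A \emph{sketch} of length $k$ and error $\gamma$ is a pair $(\Sk,\SRec)$. The
output of $\Sk(x)$ consists of $k$ bits together with a (possibly empty) seed
of $O(n^2)$ bits chosen independently of $x$. For all $x\in\zo^n$ and all $y$
of weight at most $t$, we require
$\Pr[\SRec(x+y,\Sk(x))\ne x]\le\gamma$. In a \emph{sketch for a set} $\cE$,
this is required for each $y$ only on average over uniform $x\in\cE$.
\end{definition}

Such a sketch has entropy loss at most $k$.

\begin{definition}
An \emph{$(m,\ell,t,\varepsilon)$-fuzzy extractor} with correctness error
$\gamma$ is a pair of randomized procedures $(\Gen,\Rep)$, where $\Gen(w)$
outputs a key $R\in\zo^\ell$ and a string $P$, such that:
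\begin{enumerate}
\item If $\wt(w+w')\le t$, then $\Pr[\Rep(w',P)\ne R]\le\gamma$.
\item If $w$ is drawn from a distribution of min-entropy at least $m$, then
$(R,P)$ is $\varepsilon$-close to $(U_\ell,P)$.
\end{enumerate}
It has \emph{post-application robustness} $\delta$ if the following holds for
every joint distribution of $(w,w')$ in which $w$ has min-entropy at least $m$
and always $\wt(w+w')\le t$. No adversary given $(R,P)$ outputs a string
$P'\ne P$ with $\Rep(w',P')\ne\bot$ with probability above $\delta$. For
\emph{pre-application robustness}, the adversary is given only $P$.
\end{definition}

\section{The New Robust Fuzzy Extractor}

\mypar{Starting point: paying for errors with a longer tag.}
When $w'=w$, a pairwise independent tag of slightly more than $n-m$ bits
suffices to protect a seed. With errors, Bob must accept a tag that is correct
for any string near $w'$. A forger then has up to $B_{2t}$ targets near $w$,
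and a union bound calls for $\log B_{2t}$ more bits of tag. These bits come out
of the key.

We give the forger many more targets. Alice chooses a random $e$ of weight
$r=\Theta(n)$ and tags $c=w+e$. The tag must now grow by $\log B_{r+2t}$ bits.
But Bob will recover $e$, so its entropy, about $\log B_r$, can go back into
the key. By~\eqref{eq:balls}, the net cost $\log(B_{r+2t}/B_r)$ is $O(t)$.
Local noise has other uses in key agreement~\cite{KGR05}; its purpose here is
to reach a radius at which Hamming balls grow slowly.

Two more choices are needed. First, Alice sketches $e$ and not $w$. Once Bob
has found $c$, he knows $c+w'$, which is within distance $t$ of $e$. This
sketch does not help a forger, because the tag is secure even when $e$ is
known. Second, Alice derives the key with an $n$-wise independent hash function.
We will show that such a key is of little more use to a forger than an
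unrelated random string.

\mypar{Ingredients.}
We describe the construction in general and instantiate it in
Sections~\ref{sec:efficient} and~\ref{sec:rate}. Let $\kappa\ge\log n$ be an
integer. Let $\cE\subseteq\zo^n$ be the set of Alice's noise vectors, and let
$\cD\subseteq\zo^n$ be the set of differences that Bob searches. Put
$\cD^+=N_t(\cD)$.

We need linear maps $F_j:\zo^n\to\zo^u$, with $u\le n$, indexed by
$j\in\zo^{10\kappa}$. We also need a surjective linear map
$S:\zo^n\to\zo^{n_1}$ such that $Sx$ determines every $F_jx$. For some numbers
$L\ge1$ and $\Lambda>0$ and an integer $v$, they must satisfy the following.
\begin{itemize}
\item[(A)] For all $j$ and $y$, at most $L$ strings $x\in\cD^+$ have $F_jx=y$.
\item[(B)] For all $j\ne j'$, all $y$ in the image of $F_j$, and all $y'$, a
uniform $U\in\zo^n$ satisfies
\[
 \sum_{x\in\cD^+}\Pr[F_{j'}(U+x)=y'\mid F_jU=y]\le\Lambda .
\]
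\item[(C)] $v\ge\max\{10\kappa,\ n-m+\log\Lambda+2\kappa\}$,\quad
$n_1+2v\le n$,\quad and $n_1+v\le m-24\kappa$.
\end{itemize}

Choose a linear map $S^\perp$ so that $(S,S^\perp)$ is a bijection. Write
$S^\perp x=a\|b$, where $b$ has $v$ bits and $a$ has $n_2=n-n_1-v\ge v$ bits.
For $i\in\F_{2^{n_2}}$, let $j=[i]_1^{10\kappa}$ and define
\[
 T_i(x)=[ia]_1^v+b,\qquad H_i(x)=(F_jx,\ T_i(x)).
\]
The map $T_i$ is the tag of~\cite{DKRS06}. For random $i$, it is a universal
function of $S^\perp x$. For fixed $i\ne i'$ and uniform $x$, the pair
$(T_i(x),T_{i'}(x))$ is uniform and independent of $Sx$, because $(i+i')a$ and
$b$ are. Below, $j$ and $j'$ always denote the prefixes of $i$ and $i'$.

The prefix also selects a linear map $\phi_j:\zo^n\to\zo^{2\kappa}$. Parse $j$
as $(j_1,j_2)\in\F_{2^{5\kappa}}^2$, read $x$ as the coefficients of a
polynomial over this field, and set $\phi_j(x)=[j_2\cdot x(j_1)]_1^{2\kappa}$.
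For random $j$, two distinct inputs collide with probability at most
$2^{-2\kappa}+n2^{-5\kappa}\le(1+2^{-2\kappa})2^{-2\kappa}$.

Finally, $g:\zo^{2n}\to\zo^\ell$ is a random polynomial of degree less than $n$
over $\F_{2^{2n}}$, with its output truncated to $\ell$ bits. Its values are
uniform and $n$-wise independent.

\mypar{Construction.}
\begin{quote}
$\Gen(w)$:
\begin{enumerate}
\item Choose $e\in\cE$, $i$ and $g$ uniformly and independently. Let $c=w+e$.
\item Let $\sigma=H_i(c)$, $s=\Sk(e)$ and $M=(i,\sigma,s,g)$.
\item Let $K=\phi_j(c)$ and $\theta=\MAC_K(M)$.
\item Output $R=g(w,e)$ and $P=(M,\theta)$.
\end{enumerate}
$\Rep(w',P')$:
\begin{enumerate}
\item Parse $P'$ as $(M',\theta')$ with $M'=(i',\sigma',s',g')$, or output $\bot$.
\item Find all $c^*\in w'+\cD$ with $H_{i'}(c^*)=\sigma'$. Output $\bot$ unless
there is exactly one.
\item Output $\bot$ unless $\MAC_{\phi_{j'}(c^*)}(M')=\theta'$.
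\item Let $e^*=\SRec(c^*+w',s')$ and output $g'(c^*+e^*,e^*)$.
\end{enumerate}
\end{quote}
Let $\gamma_0$ be the maximum, over $w,w'$ at distance at most $t$, of the
probability that Step 2 of $\Rep$ fails to return $c$ when $P'=P$.

\begin{theorem}\label{thm:general}
Assume (A), (B) and (C), and let $(\Sk,\SRec)$ be a sketch for $\cE$ of length
$k$ and error $\gamma_1$. If
\[
 1\le\ell\le m+\log|\cE|-u-v-k-6\kappa,
\]
then the construction is an $(m,\ell,t,2^{-\kappa})$-fuzzy extractor with
correctness error $\gamma_0+\gamma_1$ and post-application robustness
$\gamma_0+O(Ln^22^{-\kappa})$.
\end{theorem}

The proof uses the following property of $g$. Combining limited independence
with a union bound in this way is a standard technique; see, for
example,~\cite{TV00}.

\begin{lemma}\label{lem:sample}
Let $\ell\le2n$, and let $X$ be a random variable on $\zo^{2n}$ that takes no
value with probability above $p$. Let $\mathcal F$ be a family of at most
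$2^{3n}$ sets. With probability at least $1-2^{-n}$ over $g$, all
$A\in\mathcal F$ and all $R_0\in\zo^\ell$ satisfy
\[
 \Pr_X[X\in A,\ g(X)=R_0]\le64\big(2^{-\ell}\Pr[X\in A]+np\big).
\]
\end{lemma}
\begin{proof}
Fix $A$ and $R_0$. The left side is
$Q=\sum_{x\in A}\Pr[X=x]\,\mathbf 1[g(x)=R_0]$. Expand $Q^d$ for $d\le n$. The
last point either repeats one of the preceding $d-1$ points or has an
independent hash value. Hence
$\E Q^d\le(2^{-\ell}\Pr[X\in A]+np)\,\E Q^{d-1}$. By Markov's inequality applied
to $Q^n$, the claimed bound fails with probability at most $64^{-n}$. There are
at most $2^{5n}$ pairs $(A,R_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If Step 2 returns $c$, then Step 3 accepts and $c+w'=e+(w+w')$. Correctness
therefore follows from that of the sketch.

\mypar{Extraction.}
Let $X=(w,e)$ and $Y=(i,\sigma,s)$. Apart from seeds independent of $X$, the
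string $Y$ has $u+v+k$ bits. Thus
\begin{equation}\label{eq:entropy}
 \thinf(X\mid Y)\ge m+\log|\cE|-u-v-k\ge\ell+6\kappa .
\end{equation}
So $\thinf(X\mid Y,K)\ge\ell+4\kappa$. The function $g$ is universal and
independent of $(X,Y,K)$, and $P$ is a function of $(Y,K,g)$.
Lemma~\ref{lem:lhl} now gives the claimed uniformity.

\mypar{Post-Application Robustness.}
We may take the adversary to be deterministic and her output to be well formed.
If $M'=M$, she must change $\theta$, and Bob rejects whenever Step 2 returns
$c$. This case contributes at most $\gamma_0$.

For the remaining case, let $Z$ be the number of strings $K_1\in\zo^{2\kappa}$
such that
\begin{itemize}
\item[(i)] $M'\ne M$ and $\MAC_{K_1}(M')=\theta'$, and
\item[(ii)] some $x\in\cD^+$ has $H_{i'}(w+x)=\sigma'$ and $\phi_{j'}(w+x)=K_1$.
\end{itemize}
Since $w'+\cD\subseteq w+\cD^+$, a successful forgery with $M'\ne M$ implies
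$Z\ge1$. Note that $Z$ does not involve $w'$. We bound $\Pr[Z\ge1]$ in three
steps.

\medskip\noindent\emph{Step 1: replacing the key.}
In the \emph{ideal experiment}, $P$ is generated as usual, but the adversary
receives an independent uniform string in place of $R$. We claim that
\begin{equation}\label{eq:ideal}
 \Pr[Z\ge1]\le64\,\E_{\rm ideal}Z+64n2^{-2\kappa}+2^{-n}.
\end{equation}
Fix a value $y$ of $Y$. Let $A(i',\sigma',K_0,K_1)$ be the set of pairs $(w,e)$
that satisfy (ii) and have $\phi_j(w+e)=K_0$. These sets do not depend on $g$,
and there are at most $2^{n_2+u+v+4\kappa}\le2^{3n}$ of them.

Once $y$ and $g$ are fixed, the values $R=R_0$ and $K=K_0$ determine the
adversary's view. They therefore determine her forgery and which strings $K_1$
satisfy (i). Consequently
\[
 \E[Z\mid y,g]=\sum_{R_0,K_0}\ \sum_{K_1\text{ satisfying (i)}}
 \Pr_X[X\in A(i',\sigma',K_0,K_1),\ g(X)=R_0\mid y].
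\]
The ideal expectation is the same sum with each term replaced by
$2^{-\ell}\Pr[X\in A(i',\sigma',K_0,K_1)\mid y]$. There are at most
$2^{\ell+4\kappa}$ terms. Let $p_y=\max_x\Pr[X=x\mid y]$. By
Lemma~\ref{lem:sample}, for all but a $2^{-n}$ fraction of $g$,
\[
 \Pr[Z\ge1\mid y,g]\le64\,\E_{\rm ideal}[Z\mid y,g]+64n2^{\ell+4\kappa}p_y .
\]
By~\eqref{eq:entropy}, $\E_yp_y\le2^{-\ell-6\kappa}$. Averaging
proves~\eqref{eq:ideal}.

From here on we work in the ideal experiment. In it, $(e,s,g,R)$ is independent
of $(w,i)$, so we fix its value. The string $c$ then has min-entropy at least
$m$, and the forgery is a function of $(i,\sigma,\theta)$.

\medskip\noindent\emph{Step 2: forgeries with $j'\ne j$.}
Fix $i$. For each $\theta_0\in\zo^\kappa$, consider the forgery made on input
$(i,\sigma,\theta_0)$. Let $Z_{\theta_0}$ be the number of $x\in\cD^+$ with
$H_{i'}(w+x)=\sigma'$ if this forgery has $j'\ne j$, and let it be zero
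otherwise. Then $Z\cdot\mathbf 1[j'\ne j]\le\sum_{\theta_0}Z_{\theta_0}$.

Suppose first that $w$ is uniform, and condition on $\sigma$. This fixes $F_jw$,
$T_i(w)$ and the forgery. If $j'\ne j$, then $i'\ne i$, so $T_{i'}(w+x)$ is
uniform and independent of $Sw$. Hence (B) gives
$\E Z_{\theta_0}\le\Lambda2^{-v}$. The true distribution of $w$ is pointwise at
most $2^{n-m}$ times the uniform one. By (C),
\[
 \E_{\rm ideal}\big[Z\cdot\mathbf 1[j'\ne j]\big]
 \le2^\kappa\,2^{n-m}\Lambda2^{-v}\le2^{-\kappa}.
\]

\noindent\emph{Step 3: forgeries with $j'=j$.}
We first show that
\begin{equation}\label{eq:mackey}
 (K,i,Sc,T_i(c))\ \text{ is $2^{1-\kappa}$-close to }\ (U_{2\kappa},i,Sc,U_v).
\end{equation}
Some care is needed because the seed of $\phi_j$ is part of the seed of $T_i$.
For a fixed string $j_0$, condition (C) gives
\[
 \thinf(S^\perp c\mid Sc,\phi_{j_0}(c))\ge m-n_1-2\kappa\ge v+22\kappa .
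\]
By Lemma~\ref{lem:lhl}, replacing $T_i(c)$ with $U_v$ in
$(\phi_{j_0}(c),Sc,T_i(c))$ changes the distribution by at most
$2^{-11\kappa}$, on average over all $i$. The average over those $i$ with
prefix $j_0$ is therefore at most $2^{-\kappa}$. Averaging over $j_0$, we may
replace $T_i(c)$ with $U_v$ in~\eqref{eq:mackey} at cost $2^{-\kappa}$. Next,
$\thinf(c\mid Sc)\ge24\kappa$. So Lemma~\ref{lem:lhl}, with $\xi=2^{-2\kappa}$,
lets us replace $K$ with $U_{2\kappa}$ at a further cost of at most
$2^{-\kappa}$. This proves~\eqref{eq:mackey}. In particular, $(K,i,\sigma)$ is
$2^{1-\kappa}$-close to a distribution in which $K$ is uniform and independent
of $(i,\sigma)$.

Let $\sigma_1$ and $\sigma_1'$ be the first components of $\sigma$ and
$\sigma'$. When $j'=j$, any $x$ as in (ii) satisfies
\[
 F_jx=\sigma_1'+\sigma_1+F_je,\qquad K_1=K+\phi_j(x+e).
\]
By (A), the first equation has at most $L$ solutions in $\cD^+$. So $K_1+K$
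lies in a list of at most $L$ offsets that is determined by
$(i,\sigma,\theta)$. Applying~\eqref{eq:mackey} and Lemma~\ref{lem:mac} to each
position in this list gives
\[
 \E_{\rm ideal}\big[Z\cdot\mathbf 1[j'=j]\big]\le L(J+3)2^{-\kappa}.
\]
The message $M$ has $O(n^2)$ bits, so $J=O(n^2)$. Substituting the bounds of
Steps 2 and 3 into~\eqref{eq:ideal} completes the proof.
\end{proof}

\subsection{Running in Polynomial Time}\label{sec:efficient}

Bob has to remove $\Theta(n)$ bit errors to find $c$. A syndrome of a fixed,
efficiently decodable code would let him do so, but its gap from capacity
would be lost from the key. We avoid this loss by letting the code depend on
$j$, so that almost every bit of the syndrome also serves as a bit of the tag.
As in Justesen's codes~\cite{Jus72}, we use varying inner codes and a
Reed--Solomon outer code.

\begin{theorem}\label{thm:efficient}
For every $\mu\in(1/2,1)$ there is a constant $C$ with the following property.
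Let $m=\lfloor\mu n\rfloor$, let $\varepsilon,\delta\in(0,1)$, and let
$\lambda=\log(n/\varepsilon\delta)$. Given a sketch of length $k$ and error
$\gamma\ge0$ for $t$ bit errors, and
\[
 1\le\ell\le2m-n-k-C(t+\lambda),
\]
there is an $(m,\ell,t,\varepsilon)$-fuzzy extractor with correctness error
$\gamma$ and post-application robustness $\delta$. Its procedures run in time
polynomial in $n$, apart from one call to $\Sk$ or $\SRec$.
\end{theorem}

\begin{proof}
Fix rational constants $\zeta>0$ and $0<\rho<1/16$ with
\[
 10\zeta\le\min\{1-\mu,\ 2\mu-1\},\qquad h(8\rho)\le\zeta/2 .
\]
Take $\kappa=2\lambda+O(1)$, with the constant large enough that the errors in
Theorem~\ref{thm:general} are at most $\varepsilon$ and $\delta$ when $L=1$ and
$\gamma_0=0$. By increasing $C$, we may assume that $n$ is large and that
$(t+\kappa)/n$ is below any desired positive constant. Otherwise no $\ell$
satisfies the hypothesis.

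Divide strings into blocks of $\nu=\lceil\rho^{-2}\log n\rceil$ bits. We may
assume that $\nu$ divides $n$. Indeed, discarding the leftover bits changes $n$
and $m$ by $O(\log n)$, and the sketch can be applied after padding with zeros.
Put
\[
 r=\lfloor\rho n\rfloor,\qquad f=\lceil t/(\rho\nu)\rceil,\qquad
 d=\lfloor\zeta\nu\rfloor,\qquad u_0=dn/\nu,\qquad u_1=4f\nu .
\]
Then $u_0=(\zeta-o(1))n$ and $u_1=O(t+\log n)$.

\mypar{The Noise.}
Consider the strings of weight $r$ in which every block has weight at most
$2\rho\nu$. By Hoeffding's inequality for sampling without
replacement~\cite{Hoe63}, a given block of a random string of weight $r$ exceeds
this limit with probability at most $\exp(-2\rho^2\nu)\le n^{-2}$. So at least
half the strings of weight $r$ qualify. Let $\cE$ be the longest lexicographic
initial segment of them whose size is a power of two. Then $|\cE|\ge B_r/(4n)$,
and dynamic programming samples exactly uniformly from $\cE$ in polynomial
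time.

Let $\cD$ consist of the strings of weight at most $r+t$ in which at most $f$
blocks have weight above $3\rho\nu$. A string of weight at most $t$ has at most
$f$ blocks of weight above $\rho\nu$. Hence $N_t(\cE)\subseteq\cD$. For the same
reason, a string in $\cD^+$ has at most $2f$ blocks of weight above $4\rho\nu$.
Also $|\cD^+|\le B_{r+2t}$.

\mypar{The Maps.}
For a nonzero $\omega\in\F_{2^\nu}$ and $\xi\in\F_{2^d}$, define a linear map on
blocks by
\[
 \psi_\xi(x)=\xi\cdot[\omega x]_1^d+[\omega x]_{d+1}^{2d}.
\]
If $x$ is uniform and $\xi\ne\xi'$, then $(\psi_\xi(x),\psi_{\xi'}(x))$ is
uniform. Call $\xi$ \emph{good} if no nonzero block of weight at most
$8\rho\nu$ lies in the kernel of $\psi_\xi$. For random $\omega$, a fixed nonzero
block lies in the kernel with probability at most $2^{-d}$. So a fixed $\xi$
fails to be good with probability at most $2^{h(8\rho)\nu-d}\le1/2$. Thus some
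$\omega$ has at least $2^{d-1}$ good values of $\xi$. Since $\nu=O(\log n)$, we
can find such an $\omega$ and $2^{d-1}$ good values by exhaustive search.

Label these good values by the elements of $\F_{2^{d-1}}$. This field has more
than $n$ elements, because $\zeta\ge2h(8\rho)\ge32\rho$. Encode $j$ with a
Reed--Solomon code of dimension $\lceil10\kappa/(d-1)\rceil$ to obtain good
values $\xi_1,\dots,\xi_{n/\nu}$. The encodings of distinct indices agree in at
most $10\kappa/(d-1)\le20\kappa/d$ positions.

Let $Q(x)$ be the $u_1$-bit syndrome of $x=(x_1,\dots,x_{n/\nu})$ with respect to
a Reed--Solomon code over $\F_{2^\nu}$ of minimum distance $4f+1$. Define
\[
 F_jx=\big(\psi_{\xi_1}(x_1),\dots,\psi_{\xi_{n/\nu}}(x_{n/\nu}),\ Q(x)\big),
\]
so that $u=u_0+u_1$. Let the rows of $S$ be a basis for the span of the bits of
$Q(x)$ and of all the $[\omega x_l]_1^{2d}$, viewed as linear forms in $x$. Then
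$n_1\le2u_0+u_1\le3\zeta n$.

\mypar{The Conditions.}
Suppose $x,x'\in\cD^+$ and $F_jx=F_jx'$. Outside at most $4f$ blocks, each block
of $x+x'$ has weight at most $8\rho\nu$ and is therefore zero. Since
$Q(x+x')=0$, we get $x=x'$. This proves (A) with $L=1$. Together with
$N_t(\cE)\subseteq\cD$, it also gives $\gamma_0=0$.

For (B), we have $\Pr[F_jU=y]\ge2^{-u_0-u_1}$ by linearity. Looking only at the
inner maps, the two equations $F_jU=y$ and $F_{j'}(U+x)=y'$ hold together with
probability at most $2^{-2u_0+20\kappa}$. So we may take
\[
 \Lambda=B_{r+2t}\,2^{-u_0+u_1+20\kappa},\qquad
 v=\lceil n-m+\log\Lambda\rceil+2\kappa .
\]
Since $\log B_{r+2t}\le h(8\rho)n\le\zeta n/2$ and $(t+\kappa)/n$ is small, we
have $n-m-\zeta n\le v\le n-m$. Both $n-m$ and $2m-n$ are at least $9\zeta n$,
so all of (C) follows.

\mypar{Decoding.}
Bob must find the $x\in\cD$, if there is one, with
$F_{j'}x=\sigma_1'+F_{j'}w'$. In each block he searches for a solution of
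weight at most $3\rho\nu$ to the inner equation, using zero if there is none.
Such a solution is unique. So if $x$ exists, his guess $\hat x$ differs from it
in at most $f$ blocks. He knows $Q(x+\hat x)$, and Reed--Solomon decoding gives
$x$. He then verifies that $x\in\cD$ and $H_{i'}(w'+x)=\sigma'$. All of this
takes polynomial time.

\mypar{The Key Length.}
The term $u_0$ cancels in $u+v$. Theorem~\ref{thm:general} therefore allows any
\[
 \ell\le2m-n-k-\log\frac{B_{r+2t}}{|\cE|}-2u_1-28\kappa-1 .
\]
By~\eqref{eq:balls}, $\log(B_{r+2t}/|\cE|)=O(t+\log n)$, which proves the
theorem.
\end{proof}

With BCH syndromes we have $k\le t\lceil\log(n+1)\rceil$ and $\gamma=0$. For
$t=\lfloor\tau n\rfloor$, Smith~\cite{Smi07} gives a polynomial-time sketch with
$k=nh(\tau)+o(n)$ and vanishing error. It yields a polynomial-time robust fuzzy
extractor with vanishing correctness error and key rate
$2\mu-1-h(\tau)-O(\tau)$.

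\subsection{Tolerating a Constant Fraction of Errors}\label{sec:rate}

The constant $C$ in Theorem~\ref{thm:efficient} is large. If we give up
efficiency and allow a small correctness error, the construction achieves an
explicit rate.

\begin{theorem}\label{thm:rate}
Fix $\mu\in(1/2,1)$ and $\tau\in(0,1/4)$ with $h(2\tau)<2\mu-1$. Let
$m=\lfloor\mu n\rfloor$ and $t=\lfloor\tau n\rfloor$. Every constant key rate
below the positive number
\[
 h\big(h^{-1}(2\mu-1)-\tau\big)-h(\tau)
\]
is achieved, for large $n$, by a post-application robust fuzzy extractor (not
necessarily efficient) with $\varepsilon,\delta,\gamma=2^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
Choose $\rho>0$ with $\rho*\tau+\tau<h^{-1}(2\mu-1)$, and then a sufficiently
small constant $\eta>0$. Let $\cE$ consist of all strings of weight
$\lfloor\rho n\rfloor$, and let $\cD$ consist of all strings of weight at most
$(\rho*\tau+\eta)n$. Put
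\[
 \kappa=\lfloor\eta n\rfloor,\qquad v=n-m+30\kappa,\qquad u=n_1=n-2v .
\]
Zyablov and Pinsker~\cite{ZP81} showed that if $p<1/2$ and $n_1/n$ exceeds
$h(p)$ by a constant, then some surjective linear map $S:\zo^n\to\zo^{n_1}$
takes each value on only $O(1)$ strings of weight at most $pn$. For small
$\eta$ this applies with $p=\rho*\tau+\tau+\eta$. Take $F_j=S$ for every $j$.
Then (A) and (B) hold with $L=\Lambda=O(1)$, and (C) holds because
$n_1+v=m-30\kappa$.

Let $d=\wt(w+w')\le t$ and $y=c+w'=e+(w+w')$. By Hoeffding's inequality, except
with probability $2^{-\Omega(n)}$,
\begin{equation}\label{eq:typical}
 \big|\wt(y)/n-\rho*(d/n)\big|\le\eta .
\end{equation}
In that case $c\in w'+\cD$. At most $L$ other strings in $w'+\cD$ have the same
image under $S$ as $c$. They do not depend on $i$, and each agrees with $c$
under $T_i$ with probability at most $2^{-v}$. Hence $\gamma_0=2^{-\Omega(n)}$.

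It remains to give a short sketch for $\cE$. For a string $y$, let
$\mathcal L(y)$ be the set of $e\in\cE$ for which $d=\wt(e+y)$ is at most $t$
and satisfies~\eqref{eq:typical}. By symmetry among the strings of weight
$\wt(y)$, at most $|\cE|\binom nd/\binom n{\wt(y)}$ elements of $\cE$ lie at
distance $d$ from $y$. The function $h(\rho*x)-h(x)$ is nonincreasing on
$[0,1/2]$, since its derivative is $(1-2\rho)h'(\rho*x)-h'(x)\le0$. Summing over
$d$ gives, for large $n$,
\[
 \log|\mathcal L(y)|\le\log|\cE|-n\big(h(\rho*\tau)-h(\tau)-\eta'\big),
\]
where $\eta'\to0$ as $\eta\to0$. Let $\Sk(e)$ be a universal hash of $e$ of
length $k=\lceil\max_y\log|\mathcal L(y)|\rceil+\kappa$, and let $\SRec$ search
$\mathcal L(y)$ for a matching element. This sketch has error $2^{-\Omega(n)}$.

Since $u+v=m-30\kappa$, Theorem~\ref{thm:general} gives a key rate of at least
$h(\rho*\tau)-h(\tau)-\eta'$. Finally, take $\rho*\tau$ close to
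$h^{-1}(2\mu-1)-\tau$ and $\eta$ close to zero.
\end{proof}

\section{Comparison with the Constructions of~\cite{DKRS06} and~\cite{KR08}}

The table lists key lengths for a sketch of length $k$ and a fixed entropy
rate in $(1/2,1)$, omitting terms of order $\lambda$.
\begin{center}
\begin{tabular}{lll}
Construction & Robustness & Key length\\\hline
\cite{DKRS06} & pre-application & $2m-n-k-2\log B_t$\\
\cite{DKRS06} & post-application & $(2m-n-k-2\log B_t)/3$\\
\cite{KR08} & post-application & $(2m-n-k-2\log B_t)/2$\\
Theorem~\ref{thm:efficient} & post-application & $2m-n-k-O(t)$
\end{tabular}
\end{center}

The earlier losses have two sources. The factor of two in~\cite{KR08} arises
because the tag and the key together form one pairwise independent value, which
can have at most half as many bits as its input. In our construction only the
tag needs this property, and Lemma~\ref{lem:sample} handles the key. The term
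$2\log B_t$ arises because the earlier proofs reveal $w+w'$ to the adversary,
which may cost $\log B_t$ bits of entropy. We take a union bound over $\cD^+$
and recover most of its cost from the noise.

Our gains are asymptotic. The helper string has $\Theta(n^2)$ bits, and the
exponent of the running time depends on $\mu$. The earlier constructions are
much cheaper to run.

\section{Why No Construction Can Extract Many More Bits}

We now consider an arbitrary $(m,\ell,t,\varepsilon)$-fuzzy extractor with
correctness error $\gamma$ and \emph{pre-application} robustness $\delta$. Its
running time and helper string are unrestricted.

\begin{theorem}\label{thm:upper}
Suppose that $m\le n-1$ is an integer, $\ell\ge2$, and
$\varepsilon,\delta,\gamma\le1/20$. Let $r$ and $a$ be the least nonnegative
integers with $B_r\ge2^{2m-n}$ and $B_a\ge2^m$. Then $a>t$ and
\begin{equation}\label{eq:upper1}
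 \ell\le m-n+\log B_{a-t}-\log B_t+\log(32n).
\end{equation}
If $\gamma=0$, then also
\begin{equation}\label{eq:upper2}
 \ell\le\log B_{r+2t}-k^*+\log(18n).
\end{equation}
\end{theorem}

As in the impossibility results for $m<n/2$~\cite{DS02,DW09}, the starting
observation is that a helper string that is hard to forge is consistent with
few secrets. We combine it with sources made of random translates of a Hamming
ball. On such a source, each helper string is consistent with few keys.

The hypotheses of the theorem are in force until its proof is complete. Say
that $x$ \emph{decodes} $p$ to a key $R_0$ if $\Pr[\Rep(x,p)=R_0]>1/2$. Let $A_p$
be the set of strings that decode $p$ to some key. By correctness, if
$\wt(w+w')\le t$ and $(R,P)\leftarrow\Gen(w)$, then $w'$ decodes $P$ to $R$ with
probability at least $1-2\gamma$.

\begin{lemma}\label{lem:small}
For every $p$, we have $|N_t(A_p)|<2^m$.
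\end{lemma}
\begin{proof}
Suppose $N=N_t(A_p)$ has at least $2^m$ elements. Let $w$ be uniform on $N$, and
let $w'$ be a nearest point of $A_p$. The adversary who always outputs $p$
succeeds with probability at least $\frac12\Pr[P\ne p]$. So
$\Pr[P\ne p]\le2\delta$ for this source.

Split $A_p$ into $A^0$ and $A^1$ according to the first bit of the decoded key.
Without loss of generality $|A^1|\le|A^0|$, so $|A^1|\le|N|/2\le2^{n-1}$. Since
$m\le n-1$, there is a set $V\supseteq N\setminus A^1$, disjoint from $A^1$, with
$2^m\le|V|\le|N|$. For $w$ uniform on $V$,
\[
 \Pr[P=p]\ge\frac{|N|/2-2\delta|N|}{|V|}\ge\frac12-2\delta .
\]
Consider the event that $P=p$ and the key begins with $1$. Its probability is
at most $2\gamma$, because $V$ avoids $A^1$. For an independent uniform key its
probability is at least $1/4-\delta$. Thus
$\varepsilon\ge1/4-\delta-2\gamma\ge1/10$, a contradiction.
\end{proof}

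\begin{lemma}\label{lem:translates}
Let $V\subseteq\zo^n$ be nonempty. Suppose that sets of keys $\cK(z,p)$ satisfy
the following.
\begin{enumerate}
\item For all $z$ and all $w\in z+V$, the output of $\Gen(w)$ has
$R\in\cK(z,P)$ with probability at least $1-2\gamma$.
\item For all $p$, we have $\max_z|\cK(z,p)|\le\alpha$, and
$\E_z|\cK(z,p)|\le\beta$ for uniform $z\in\zo^n$.
\end{enumerate}
Then $2^\ell\le2\alpha+16n2^m\beta/|V|$.
\end{lemma}
\begin{proof}
Let $q=\lceil8n2^m/|V|\rceil$, and choose $z_1,\dots,z_q$ uniformly and
independently. They define a source: choose a uniform index $I$ and then a
uniform $w\in z_I+V$.

Put $b=q|V|2^{-m}\ge8n$. The source has min-entropy at least $m$ unless some
string lies in more than $b$ of the translates. The number of translates
containing a fixed string is binomial with mean at most $b/2$. By the Chernoff
bound it exceeds $b$ with probability at most $\exp(b/2)\,2^{-b}\le2^{-2n}$. So
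the source has min-entropy at least $m$ except with probability $2^{-n}\le1/4$.

Now test whether the key lies in $\bigcup_l\cK(z_l,P)$. The real key passes with
probability at least $1-2\gamma$. Given $I$, each $z_l$ with $l\ne I$ is uniform
and independent of $P$. So, on average over the translates, an independent
uniform key passes with probability at most $2^{-\ell}(\alpha+(q-1)\beta)$. The
average advantage of the test is at most $\varepsilon+1/4$. Therefore
\[
 2^{-\ell}\big(\alpha+(q-1)\beta\big)\ge1-2\gamma-\varepsilon-\tfrac14\ge\tfrac12 .
 \qedhere
\]
\end{proof}

The next lemma is a special case of a known fact about independent sets in
vertex-transitive graphs~\cite{AC85,Zha11}. We include the short proof.

\begin{lemma}\label{lem:code}
If the points of $G\subseteq\zo^n$ have pairwise distances greater than $2t$,
then $|G|\le2^{-k^*}|N_{2t}(G)|$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be a largest set with pairwise distances greater than $2t$.
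For every $z$, the set $G\cup((z+\mathcal C)\setminus N_{2t}(G))$ also has this
property. Hence $|G|\le|(z+\mathcal C)\cap N_{2t}(G)|$. Average over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Harper's theorem~\cite{Har66} says that $|A|\ge B_d$ implies
$|N_t(A)|\ge B_{d+t}$ for every integer $d\ge0$. Some $A_p$ is nonempty by
correctness, so Lemma~\ref{lem:small} gives $a>t$. Combined with Harper's
theorem, it also gives $|A_p|<B_{a-t}$ for every $p$.

Let $V$ be the ball of radius $t$ about zero. Let $\cK(z,p)$ contain the key to
which $z$ decodes $p$, if there is one, and be empty otherwise.
Lemma~\ref{lem:translates} applies with $\alpha=1$ and $\beta=2^{-n}B_{a-t}$,
and gives
\[
 2^\ell\le2+16n\,2^{m-n}B_{a-t}/B_t .
\]
Since $2^\ell-2\ge2^{\ell-1}$, this proves~\eqref{eq:upper1}.

Now suppose $\gamma=0$. Let $G_p$ be the set of inputs on which $\Gen$ outputs
$p$ with positive probability. Then $N_t(G_p)\subseteq A_p$, so
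$|N_{2t}(G_p)|<2^m$ by Lemma~\ref{lem:small}. Let $V$ be the ball of radius $r$
about zero. Let $\cK(z,p)$ be the set of keys that $\Gen$ outputs together with
$p$, with positive probability, on some input in $z+V$.

Choose one such input for each key in $\cK(z,p)$. Inputs chosen for different
keys are more than $2t$ apart. Otherwise some string would be within distance
$t$ of both, and it would decode $p$ to two keys. By Lemma~\ref{lem:code},
\[
 |\cK(z,p)|\le2^{-k^*}\big|N_{2t}(G_p)\cap N_{r+2t}(\{z\})\big| .
\]
So Lemma~\ref{lem:translates} applies with $\alpha=2^{-k^*}B_{r+2t}$ and
$\beta=2^{m-n}\alpha$. Since $|V|\ge2^{2m-n}$, it gives
$2^\ell\le(2+16n)\alpha$, which proves~\eqref{eq:upper2}.
\end{proof}

\subsection{The Optimal Key Length}

\begin{corollary}\label{cor:main}
Fix $\mu\in(1/2,1)$. Let $n$ be large, $m=\lfloor\mu n\rfloor$,
$\varepsilon,\delta\in(0,1/20]$ and $\lambda=\log(n/\varepsilon\delta)$. Let
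$\ell^*$ be the largest $\ell$ for which there is an
$(m,\ell,t,\varepsilon)$-fuzzy extractor, efficient or not, with robustness
$\delta$ and correctness error $\gamma$. Set $\ell^*=0$ if there is none. The
following hold for both pre- and post-application robustness.
\begin{enumerate}
\item If $\gamma=0$, then $\ell^*=\max\{0,\ 2m-n-k^*\}\pm O(t+\lambda)$.
\item If $2^{-\lambda}\le\gamma\le1/20$, then
\[
 2m-n-\log B_t-O(t+\lambda)\le\ell^*\le
 \max\{1,\ 2m-n-\log B_t-\Omega(t)+O(\log n)\}.
\]
\item Let $t=\lfloor\tau n\rfloor$ for a fixed $\tau\in(0,1/4)$ with
$h(2\tau)<2\mu-1$. Let $\lambda=o(n)$ and $2^{-\lambda}\le\gamma\le1/20$. With
$\Phi(x)=x-h(h^{-1}(x)-\tau)$,
\[
 2\mu-1-h(\tau)-\Phi(2\mu-1)-o(1)\le\frac{\ell^*}{n}\le
 2\mu-1-h(\tau)-\Phi(\mu)+o(1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:upper}, we have $r/n\to h^{-1}(2\mu-1)>0$ and
$a/n\to h^{-1}(\mu)<1/2$. By minimality, $B_r\le(n+1)2^{2m-n}$ and
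$B_a\le(n+1)2^m$. The upper bounds in parts 1 and 2 now follow
from~\eqref{eq:balls}. The upper bound in part 3 follows
from~\eqref{eq:upper1} and the estimate $\log B_d=nh(d/n)-O(\log n)$ for
$d\le n/2$.

For the lower bound in part 1, take $\lceil n2^{k^*}\rceil$ random translates of
an optimal code. They miss a given string with probability at most $\exp(-n)$,
so some choice covers $\zo^n$. The index of a translate containing $x$ is a
sketch of $x$ with length $k^*+O(\log n)$ and error zero. For part 2, a
universal hash of length $\lceil\log B_t+\lambda\rceil$ is a sketch with error
$2^{-\lambda}$. In both cases apply Theorem~\ref{thm:efficient}. The lower bound
in part 3 is Theorem~\ref{thm:rate}.
\end{proof}

We have not determined the coefficient of the term that is linear in $t$. In
particular, the exact key rate at a constant error rate, which lies between the
two bounds in part 3, remains open.

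\end{document}
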